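\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}

\begin{document}
\title{Power Allocation over Two Identical Gilbert-Elliott Channels: Counterexamples and a Short Proof of a Corrected Structure Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit discounted power allocation over two identical, positively correlated Gilbert-Elliott channels, where the transmitter may bet on either channel, use both, or stay idle. The main theorem of Jiang, Tang and Krishnamachari states that each of the four decision regions is simply connected and contains a prescribed corner of the belief square, and that the diagonal separates the two betting regions. We show that this theorem is false as stated: the balanced region can be disconnected, and so can the idle region. We prove all of its other assertions under the original assumptions by a short concavity argument, which also shows that the betting regions are star-shaped. Each of the other two regions is simply connected exactly when it meets the diagonal in an interval. The full statement is recovered under an additional inequality on the rewards and a bound on the discounted channel memory.
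\end{abstract}

\section{Introduction}
A transmitter that learns the state of a channel only by using it must weigh immediate throughput against information. Jiang, Tang and Krishnamachari \cite{JTK} study this tradeoff for two identical Gilbert-Elliott channels and four actions. Their main result \cite[Theorem 3]{JTK} asserts that (i) each decision region contains a prescribed corner of the belief square, (ii) a bet is optimal only on a channel of largest belief, and (iii) each region is simply connected.

Assertion (iii) is false, so the theorem has no proof at full strength. The argument in \cite{JTK} rests on its Lemma 1, according to which every action value is affine in each belief. In the belief of an unused channel, an action value is convex but need not be affine. Section IV-A gives an example, checkable by hand, in which both that lemma and the theorem fail.

Several earlier works are close to this one. The same affinity lemma appears for three actions in \cite{TMK}, and for more channels in \cite{LTK}, where a three-channel version of (iii) is stated. We do not treat those models, and we know of no earlier correction of \cite{JTK}. Convexity of the value function goes back to \cite{SS}. Obtaining a threshold by comparing an affine action value with a convex one is a standard single-channel method \cite{LT}, \cite{LZ}, and our Lemma 1 is an instance of it. When exactly one channel is used in each slot, the analogue of (ii) is the optimality of myopic sensing \cite{ZKL}, \cite{Ahmad}. Disconnected decision regions are known in a different model, the quality control problem of Ross \cite{Ross71}.

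In this paper we decide each assertion of the theorem. Our contributions are as follows. (1) Under the assumptions of \cite{JTK} we prove (i), (ii), and (iii) for the two betting regions. The proof needs only concavity and one bound on the value of an observation. (2) For the other two regions we reduce (iii) to a condition on the diagonal, and give explicit sufficient conditions for it. (3) We show that each of these two regions is disconnected for an open set of parameters. The positive results are in Section III and do not depend on the counterexamples in Section IV.

\section{Problem Formulation}
\subsection{Channel model and assumptions}
The model is that of \cite{JTK}. Two independent channels evolve as Markov chains with a good and a bad state. A channel is good with probability $\lambda_1$ after a good slot and $\lambda_0$ after a bad slot, where $0\le\lambda_0<\lambda_1\le1$. Its state in a slot is revealed afterwards if and only if it was used. Rewards are discounted by $\beta\in[0,1)$.

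\subsection{Power allocation strategies}
The \emph{betting} actions $B_1,B_2$ put all the power on channel 1 or 2, which earns $R_h$ if it is good and loses $C_h$ if it is bad. The \emph{balanced} action $B_b$ uses both channels, and each earns $R_l$ or loses $C_l$. The \emph{conservative} (idle) action $B_r$ uses neither and earns nothing. As in \cite{JTK},
\begin{equation}\label{eq:ass}
\begin{gathered}
R_l<R_h<2R_l,\qquad C_l<C_h<2C_l,\\
R_h>C_h,\qquad R_l>C_l .
\end{gathered}
\end{equation}
We use the notation
\begin{gather*}
h(x)=xR_h-(1-x)C_h,\quad l(x)=xR_l-(1-x)C_l,\\
\Delta_R=2R_l-R_h>0,\quad \Delta_C=2C_l-C_h>0,\\
H=R_h+C_h,\quad \kappa=R_h-R_l+C_l\in(0,H).
\end{gather*}

\subsection{Formulation of the decision problem}
The belief $(x,y)\in[0,1]^2$ gives the conditional probabilities that the two channels are good. The belief of an unused channel moves from $x$ to $T(x)=\lambda_0+(\lambda_1-\lambda_0)x$. Let $V$ be the optimal expected discounted reward, and put
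\[
W(x,y)=\beta V(T(x),T(y)).
\]
Let $\overline W$ be the function that is affine in each variable and equals $W$ at the four corners. The Bellman equation is $V=\max\{V_r,V_1,V_2,V_b\}$, where
\begin{equation}\label{eq:bell}
\begin{aligned}
V_r&=W(x,y),\\
V_1&=h(x)+xW(1,y)+(1-x)W(0,y),\\
V_2&=h(y)+yW(x,1)+(1-y)W(x,0),\\
V_b&=l(x)+l(y)+\overline W(x,y).
\end{aligned}
\end{equation}
The decision region of $B_a$ is $\Phi_a=\{V=V_a\}$. The corners assigned to the regions are $d_r=(0,0)$, $d_1=(1,0)$, $d_2=(0,1)$ and $d_b=(1,1)$.

\section{Structure of the Optimal Policy}
\subsection{Properties of the value function}
The Bellman operator is a $\beta$-contraction. Hence value iteration from $W=0$ converges uniformly in the belief and locally uniformly in the parameters. By \eqref{eq:bell}, every iterate of $V$ and $W$ is symmetric, convex in each variable, and continuous in the belief and the parameters. The limits inherit these properties. In particular $\overline W\ge W$.

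For $i\in\{0,1\}$ let
\[
\delta_i(y)=yW(i,1)+(1-y)W(i,0)-W(i,y).
\]
This is the value of observing one channel when the other is known to be in state $i$; up to a factor $\beta$ it appears in \cite{JTK}. It is concave and vanishes at $0$ and $1$. Therefore
\[
m_i(y)=\delta_i(y)/(1-y)
\]
is nonnegative and nondecreasing on $[0,1)$. With $J(x,y)=x\delta_1(y)+(1-x)\delta_0(y)$, we compare the actions through
\begin{equation}\label{eq:diff}
\begin{aligned}
F=V_1-V_r&=h(x)+\overline W-W-J,\\
A=V_b-V_1&=l(x)+l(y)-h(x)+J,\\
S=V_b-V_r&=l(x)+l(y)+\overline W-W.
\end{aligned}
\end{equation}

\begin{lemma}
$F$ is concave in $x$, $A$ is concave in $y$, and $S$ is concave in each variable. If one of them is nonnegative at a point, it becomes positive when such a variable is increased.
\end{lemma}
\begin{IEEEproof}
In the stated variable, each is an affine function minus a convex one. Each is also positive at the right endpoint: $F(1,y)=R_h$, $A(x,1)=R_l+l(x)-h(x)\ge\Delta_R$, and $S(1,x)=S(x,1)\ge R_l-C_l$.
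\end{IEEEproof}

\begin{lemma}
(a) $\delta_1(y)\le\kappa(1-y)$ for all $y$. (b) $V_1(x,y)>V_2(x,y)$ whenever $x>y$.
\end{lemma}
\begin{IEEEproof}
First, (a) implies (b), at every stage of value iteration and in the limit. Indeed, $V_1-V_2$ is concave in $x$, vanishes at $x=y$, and at $x=1$ equals $H(1-y)-\delta_1(y)>0$.

It remains to prove (a) at every stage. It holds for $W=0$. If $h(\lambda_1)$ and $l(\lambda_1)$ are both negative, no reward on $[0,\lambda_1]^2$ is positive, and $W$ stays zero. Otherwise, assume (a) at some stage, and at that stage put
\[
D(z)=\max\{0,-A(\lambda_1,z),-S(\lambda_1,z)\}.
\]
This function is convex, nonnegative and zero at $1$, so it is nonincreasing. Since $\max\{h(\lambda_1),l(\lambda_1)\}\ge0$, \eqref{eq:diff} gives
\[
D\le\max\{h(\lambda_1),l(\lambda_1)\}-l(\lambda_1)+C_l\le\kappa .
\]
By (b), $V(\lambda_1,z)=V_b(\lambda_1,z)+D(z)$ for $z\le\lambda_1$, and $V_b$ is affine in $z$. So at the next stage
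\[
\delta_1(y)=\beta\big[yD(\lambda_1)+(1-y)D(\lambda_0)-D(T(y))\big].
\]
This is at most $\kappa(1-y)$, because $yD(\lambda_1)\le D(T(y))$.
\end{IEEEproof}

\subsection{Properties of the decision regions}
\begin{definition}
A set is \emph{star-shaped} about one of its points if it contains the segment from that point to each of its other points. The \emph{trace} of $\Phi_a$ is $\{t:(t,t)\in\Phi_a\}$.
\end{definition}

The following is the corrected form of \cite[Theorem 3]{JTK}.

\begin{theorem}\label{thm:main}
Under the assumptions of Section II:
\begin{itemize}
\item[(a)] $B_a$ is the only optimal action at $d_a$. Also $\Phi_1\subset\{x\ge y\}$ and $\Phi_2\subset\{x\le y\}$.
\item[(b)] $\Phi_1$ and $\Phi_2$ are star-shaped about $d_1$ and $d_2$, and hence simply connected.
\item[(c)] $\Phi_r$ and $\Phi_b$ deformation retract onto their intersections with the diagonal. Hence all their components are contractible, and each region is simply connected if and only if its trace is an interval.
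\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) At a corner the four continuation terms in \eqref{eq:bell} coincide, so the immediate rewards decide, and \eqref{eq:ass} gives the first claim. The second is Lemma 2(b) and symmetry.

By symmetry we now work in the triangle $x\ge y$, where
\begin{gather*}
\Phi_1=\{F\ge0,\ A\le0\},\\
\Phi_r=\{F\le0,\ S\le0\},\qquad \Phi_b=\{A\ge0,\ S\ge0\}.
\end{gather*}

(b) Let $(x,y)\in\Phi_1$, $s\in[0,1]$ and $x'=sx+1-s$. We must show that $A\le0\le F$ at $(x',sy)$.

The concave function $A(x,\cdot)$ is at most $0$ at $y$ and at least $\Delta_R$ at $1$. Its slopes to the left of $y$ are thus at least $\Delta_R$, so $A(x,sy)\le-\Delta_R(1-s)y$. By Lemma 2(a),
\[
A(1,z)=\Delta_Rz-\kappa(1-z)+\delta_1(z)\le\Delta_Rz .
\]
As $A$ is affine in its first variable, these two bounds give
\[
A(x',sy)=sA(x,sy)+(1-s)A(1,sy)\le0 .
\]

For $F$ we may assume $x<1$, since $F(1,\cdot)=R_h$. Monotonicity of $m_i$ gives $\delta_i(sy)-s\delta_i(y)\le(1-s)m_i(y)$. Also $m_1(y)\le\kappa$ and $m_0(y)\le m_0(x)$. Hence
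\[
J(x,sy)-sJ(x,y)\le(1-s)[\kappa x+\delta_0(x)].
\]
By \eqref{eq:diff}, $F+J$ is concave in $y$ and equals $h(x)+\delta_0(x)$ at $y=0$, so
\[
(F+J)(x,sy)-s(F+J)(x,y)\ge(1-s)[h(x)+\delta_0(x)].
\]
Subtract, and use $F(x,y)\ge0$ and $h(x)-\kappa x\ge-C_h$. This gives $F(x,sy)\ge-(1-s)C_h$. By concavity in the first variable,
\begin{align*}
F(x',sy)&\ge sF(x,sy)+(1-s)R_h\\
&\ge(1-s)(R_h-sC_h)\ge0 .
\end{align*}

(c) By Lemma 1, a point of $\Phi_r$ stays in $\Phi_r$ as its larger coordinate is lowered to the smaller one. A point of $\Phi_b$ stays in $\Phi_b$ as its smaller coordinate is raised to the larger one. These straight-line motions are the required deformation retractions. They take each component onto a component of the trace, which is an interval or a point.
\end{IEEEproof}

\subsection{Threshold structure of the optimal policy}
We next give conditions under which the two traces are intervals.

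\begin{theorem}\label{thm:suff}
Under the assumptions of Section II:
\begin{itemize}
\item[(a)] If $2R_l-R_h\ge2C_l-C_h$, then $\Phi_b$ is simply connected.
\item[(b)] If $\beta(\lambda_1-\lambda_0)\le1/3$, then $\Phi_r$ is simply connected.
\end{itemize}
If both conditions hold, then so does all of \cite[Theorem 3]{JTK}. In that case the traces of $\Phi_r$ and $\Phi_b$ are $[0,\rho_1]$ and $[\rho_2,1]$ with $0<\rho_1\le\rho_2<1$, and both bets are optimal at $(t,t)$ for $\rho_1<t<\rho_2$.
\end{theorem}
\begin{IEEEproof}
By Lemma 1, $S(t,t)$ changes sign at a single point, from negative to positive. It remains to examine $A$ and $F$ on the diagonal.

(a) For $t<1$ and $u=t/(1-t)$,
\[
\frac{A(t,t)}{(1-t)^2}=(\Delta_Ru-\Delta_C)(1+u)+u\,m_1(t)+m_0(t).
\]
This increases with $t$ when $\Delta_R\ge\Delta_C$. So the trace of $\Phi_b$ is an interval.

(b) If the slopes of $W$ in each variable lie in $[0,H/2]$, then by \eqref{eq:bell} those of $V$ lie in $[0,3H/2]$, and those of the next iterate of $W$ again lie in $[0,H/2]$. The bound therefore holds in the limit. Thus $V_1(t,t)$ grows at rate at least $H$, and $V_r(t,t)$ at rate at most $H$. So $F(t,t)$ is nondecreasing, and the trace of $\Phi_r$ is an interval.

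Theorem \ref{thm:main} now gives the claims, with $\rho_1\le\rho_2$ because the zero of $S(t,t)$ lies between the two traces.
\end{IEEEproof}

\section{Counterexamples}
Neither condition in Theorem \ref{thm:suff} can simply be dropped. By Theorem \ref{thm:main}(c), it is enough to find three points on the diagonal such that an action is uniquely optimal at the outer two and is not optimal at the middle one. These are strict inequalities between continuous functions. They therefore persist on an open set of parameters, which includes parameters with $0<\lambda_0<\lambda_1<1$.

\subsection{A disconnected balanced region}
\begin{theorem}
The parameters
\begin{gather*}
R_h=49,\quad R_l=25,\quad C_h=38,\quad C_l=24,\\
\lambda_0=0,\quad\lambda_1=1,\quad\beta=1/2
\end{gather*}
satisfy \eqref{eq:ass}, and $\Phi_b$ is disconnected for these and all nearby parameters.
\end{theorem}
\begin{IEEEproof}
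Here $W=V/2$. At a corner $W$ equals the best immediate reward, so $W(0,0)=0$, $W(0,1)=W(1,0)=49$ and $W(1,1)=50$. Listing the actions in the order of \eqref{eq:bell}, the Bellman equation on the edges $x=0$ and $x=1$ reads, respectively,
\begin{align*}
2W&=\max\{W,\ W-38,\ 136y-38,\ 98y-48\},\\
2W&=\max\{W,\ W+49,\ 88y+11,\ 50y+50\}.
\end{align*}
Hence
\begin{align*}
W(0,y)&=\max\{0,\,68y-19\},\\
W(1,y)&=\max\{49,\,25y+25\}.
\end{align*}
For $19/68\le t\le24/25$ we get $\delta_0(t)=19(1-t)$ and $\delta_1(t)=t$, so
\begin{align*}
A(t,t)&=t-10(1-t)+t^2+19(1-t)^2\\
&=(5t-3)(4t-3).
\end{align*}
At $t=1/2$ we have $A=1/2$ and $S\ge2l(1/2)=1$, so $B_b$ is uniquely optimal. At $t=2/3$ we have $A=-1/9$, so it is not optimal. At $t=1$ it is again uniquely optimal.
\end{IEEEproof}

In this example $V_1(0,y)=-38+\max\{0,68y-19\}$ is not affine, contrary to \cite[Lemma 1]{JTK}. The diagonal has neither the one-threshold nor the two-threshold form described there.

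\subsection{A disconnected conservative region}
This example is asymptotic and takes longer. We tune $C_l$ so that testing both channels together is almost as good as testing them in turn, and show that testing in turn must begin earlier.

\begin{theorem}
There is a nonempty open set of parameters satisfying the assumptions of Section II for which $\Phi_r$ is disconnected.
\end{theorem}
\begin{IEEEproof}
Let $n=8m$ with $m$ a large integer, and let $q=e^{-1/n^2}$. We start from the boundary parameters
\begin{gather*}
\lambda_0=1-q,\quad\lambda_1=1,\quad R_h=1,\quad R_l=C_h=\tfrac12,\\
C_l=L-\tfrac12,\qquad \tfrac34\le L\le1 .
\end{gather*}
All estimates are for $n\to\infty$ and are uniform in $L$.

In the coordinates $\xi=1-x$, $\eta=1-y$, the function $1/(1-\beta)-V$ is the least discounted cost when $B_r,B_1,B_2,B_b$ cost $1$, $\frac32\xi$, $\frac32\eta$, $L(\xi+\eta)$. It vanishes when $\xi\eta=0$ and is nondecreasing in $\beta$. Always using $B_1$ bounds it by $3/(2-2q)$. Its limit $U$ as $\beta\uparrow1$ is thus bounded, nonnegative, symmetric and concave in each variable. It is continuous in $L$, since multiplying $L$ by $c\ge1$ multiplies each cost by a factor in $[1,c]$.

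Put $Y=1+U(q,q)$ and $\omega(\eta)=\frac32+U(q,q\eta)$. Then $U$ is the minimum of
\begin{gather*}
U_r=1+U(q\xi,q\eta),\quad U_1=\xi\,\omega(\eta),\quad U_2=\eta\,\omega(\xi),\\
U_b=L(\xi+\eta)+\xi\eta\,(Y-1).
\end{gather*}
At $\xi=\eta=1$ only $B_r$ is optimal, and $U(1,1)=Y$. Lemma 2 gives, in the limit, $U_2\le U_1$ for $\eta\le\xi$. Since $U$ is bounded, it is never optimal to idle forever. Idling and then betting shows that, for integers $s\ge0$ and $j\ge1$,
\begin{equation}\label{eq:wait}
Y\le s+q^s\omega(q^s),\qquad
\omega(\eta)\le j+\tfrac12+q^j\eta\,\omega(q^j).
\end{equation}
For $a\in\{1,b\}$, call an integer $s\ge0$ a \emph{start} of $B_a$ if $Y=s+U_a(q^s,q^s)$. Thus the starts of $B_b$ are the cases of equality in
\[
g(s):=s+2Lq^s+(Y-1)q^{2s}\ge Y .
\]

\emph{Step 1: two estimates.} Apply \eqref{eq:wait} with $s=7m$ and then $j=2m,5m,4m,4m,\dots$. With $z=q^m=e^{-1/(8n)}$,
\begin{align}
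Y&\le7m+z^7(2m+\tfrac12)+z^{16}(5m+\tfrac12)\notag\\
&\quad+z^{23}(4m+\tfrac12)+\frac{z^{32}}{1-z^8}(4m+\tfrac12)\notag\\
&=\frac{n^2}2+n-\frac{11}{96}+O(1/n).\label{eq:Y}
\end{align}
Indeed, up to $O(1/n)$ the first four terms sum to $\frac94n-\frac{45}{32}$, and the last is $\frac12n^2-\frac54n+\frac{31}{24}$.

By concavity and nonnegativity, $U(\xi,\xi)\ge\xi^2Y$. A start $s$ therefore satisfies $Y\ge s/(1-q^{2s})\ge(n^2+s)/2$. So every start lies in $[1,2n]$.

For integers $s\in[1,2n]$ define
\[
\Gamma(s)=s+\tfrac12q^s+(Y+\tfrac12)q^{2s}-Y,
\]
and let $d=|s-n|$. Expanding and using \eqref{eq:Y},
\begin{align*}
\frac{\Gamma(s)}{1-q^{2s}}&=\frac{s}{1-q^{2s}}+\frac{q^s}{2(1-q^s)}-Y\\
&\ge\frac{d^2}{2s}+\frac{s^2-n^2}{6n^2}+\frac1{32}-O(1/n)\\
&\ge\frac{d^2}{4s}+\frac1{33}.
\end{align*}
The last step uses $\frac{d^2}{4s}+\frac{s^2-n^2}{6n^2}\ge\frac{d^2}{8n}-\frac d{3n}\ge-\frac1n$. Since $1-q^{2s}\ge s/n^2$ and $d^2\ge d$,
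\begin{equation}\label{eq:Gamma}
\Gamma(s)\ge\frac1{33n}.
\end{equation}

\emph{Step 2: the choice of $L$.} At $L=\frac34$ we have $U_b\le U_1$ on the diagonal, because $U(q,q\xi)\ge\xi U(q,q)$. So $B_b$ has a start. At $L=1$ it has none, because $g(s)-Y=\Gamma(s)+\frac32(q^s-q^{2s})>0$ on $[1,2n]$. By continuity there is a largest $L^*\in[\frac34,1)$ at which $B_b$ has a start. Let $N$ be its smallest start there.

In Steps 3 and 4, $L=L^*$, $s$ is any start of $B_1$, and $w=q^s=1-O(1/n)$. Let $k\ge1$ be the first integer such that $B_r$ is not optimal at $(q^k,q^kw)$, and put $p=q^k$. Then
\begin{equation}\label{eq:k}
Y=s+w\,\omega(w),\qquad\omega(w)=k+\tfrac12+U(p,pw),
\end{equation}
and $B_b$ or $B_2$ is optimal at $(p,pw)$.

\emph{Step 3: $k\to\infty$, uniformly in $s$.} Suppose that $k$ stays bounded along a sequence of $n$ and $s$. If $B_b$ is optimal at $(p,pw)$, then \eqref{eq:k} gives
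\[
Y-g(s+k)=\tfrac12w-(1-w)(k+Lpw)\to\tfrac12,
\]
contrary to $g\ge Y$. If $B_2$ is optimal, put $X=Y-s-w/2\ge0$. By \eqref{eq:k}, by \eqref{eq:wait} with $j=2k$, and by the definition of $\Gamma$,
\begin{gather*}
w^2p\,\omega(p)=X-wk,\qquad w^2p^2\omega(p^2)\ge X-2wk,\\
w^2\omega(1)=X+\Gamma(s).
\end{gather*}
Concavity gives $p\,\omega(1)+\omega(p^2)\le(1+p)\omega(p)$. Hence
\[
p\,\Gamma(s)\le X(1-p)(1-p^{-2})+wk(2p^{-2}-p^{-1}-1).
\]
The first term is at most $0$ and the second is $O(n^{-2})$. This contradicts \eqref{eq:Gamma}.

\emph{Step 4: $s\le N-2$ for large $n$.} We have $\omega(\eta)\le k+\frac12+U(p,p\eta)$, with equality at $\eta=w$. A supporting line at $w$ of the nonnegative concave function $U(p,p\,\cdot)$ gives $\omega(\eta)\le\mu+\nu\eta$, with equality at $w$ and with $\mu\ge k$. Put $f(j)=j+\mu q^j+\nu q^{2j}$. By \eqref{eq:wait}, $f(j)\ge Y=f(s)$ for integers $j\ge0$. By Step 3, the function
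\[
\phi(j)=q^{-2j}(f(j)-g(j))=(\mu-2L)q^{-j}+\nu-Y+1
\]
is strictly increasing. As $\phi(s)\le0\le\phi(N)$, we get $s\le N$. Moreover,
\begin{align*}
g(s-1)-Y&\ge q^{2s-2}\big(\phi(s)-\phi(s-1)\big)\\
&=(\mu-2L)q^{s-2}(1-q),
\end{align*}
so $n^2(g(s-1)-Y)\to\infty$. On the other hand, the second differences of $g$ are $O(n^{-2})$ by \eqref{eq:Y}, and $g(N+1)\ge g(N)=Y$. So $g(N-1)$ and $g(N-2)$ are at most $Y+O(n^{-2})$. This excludes $s=N$ and $s=N-1$.

\emph{Step 5: perturbation.} Fix a large $n$. At $L^*$ we have $U(q^{N-1},q^{N-1})=Y-(N-1)$, and $N-1$ is a start of neither action. So $B_r$ is uniquely optimal at that point.

Now take $L\in(L^*,1)$ close to $L^*$. By continuity $B_r$ remains uniquely optimal there, and neither action gains a new start in $[1,2n]$. Let $s$ be the first integer such that $B_r$ is not optimal at $(q^s,q^s)$. Since $B_b$ now has no start, $s$ is a start of $B_1$, and so $1\le s\le N-2$. On the diagonal, $B_r$ is therefore uniquely optimal at $\xi=1$ and $\xi=q^{N-1}$, and is not optimal at the intermediate point $\xi=q^s$.

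These strict inequalities still hold for some $\beta<1$. They continue to hold when $R_l$ is then raised slightly above $\frac12$, and all of \eqref{eq:ass} is then satisfied.
\end{IEEEproof}

\section{Conclusion}
The structure theorem of \cite{JTK} fails in exactly two of its assertions: neither the balanced region nor the conservative region need be connected. Its other assertions follow from concavity and the bound $\delta_1(y)\le\kappa(1-y)$. The whole statement holds if and only if the traces of those two regions are intervals, and in particular when $2R_l-R_h\ge2C_l-C_h$ and $\beta(\lambda_1-\lambda_0)\le1/3$. We do not claim that these two inequalities are necessary. An exact criterion in terms of the parameters remains to be found.

\end{document}
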